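\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{bm,cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\top}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\mnet}{{\sf m}_{\mathrm{ave}}}
\newcommand{\Cnet}{{\sf C}_{\mathrm{ave}}}
\newcommand{\xnet}{\bm{x}_{\mathrm{ave}}}
\newcommand{\yk}{\bm{y}^{(\delta)}_k}
\newcommand{\fk}{f^{(\delta)}_k}
\newcommand{\gk}{g^{(\delta)}_{k,s}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Gaussian Approximation in Total Variation\\ for Adaptive Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work examines the steady state of Adaptive Social Learning (ASL). The normalized log-belief ratios are known to converge in distribution to a Gaussian vector as the step-size $\delta$ vanishes. Allowing the data to be discrete and dependent across agents, we show that: $i)$ the ratios have a {\em continuous density}; $ii)$ this density converges uniformly and in {\em total variation}; $iii)$ with $s$ finite moments, it has an expansion with error $o(\delta^{(s-2)/2})$ in both norms. The results hold for all small step-sizes outside an explicit set that does not depend on the network or the data. This set contains no step-size $1/n$, has doubly exponentially small measure near zero, and is empty near zero if Lehmer's conjecture is true.
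\end{abstract}

\section{Introduction}
Social learning lets a network of agents select a hypothesis by mixing private observations with the opinions of neighbors~\cite{Book}. The ASL strategy of Bordignon, Matta and Sayed~\cite{Source} discounts old evidence by a factor $1-\delta$ per iteration, so that the agents can follow a changing environment. As a consequence, the beliefs remain random in steady state. Their distribution is described by~\cite[Th.~3]{Source}: for data that are independent across agents, with log-likelihood ratios of finite variance, the normalized log-belief ratios converge in distribution to a Gaussian vector as $\delta\to0$. That theorem gives no rate, and it does not control the probabilities of arbitrary events.

A simple example shows why arbitrary events are delicate. Take one agent and two hypotheses, and let the agent observe tosses of a coin that is fair under the true hypothesis. At any finite time, the log-belief ratio takes finitely many values, so its total variation distance from every Gaussian equals one. In steady state, it is an affine image of the {\em Bernoulli convolution} $\sum_m\pm(1-\delta)^m$. Whether this variable has a density depends on the arithmetic of $\delta$, and for some values it has none~\cite{Sixty}. A Gaussian approximation in total variation must exclude this behavior.

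Earlier refinements go in other directions. Error exponents for ASL appear in~\cite{Journal}, and exact tail asymptotics for binary detection with non-lattice statistics in~\cite{Refined}. For scalar discounted sums, a Berry--Esseen bound is given in~\cite{Gerber}, and Edgeworth expansions in~\cite{BG}. For constant step-size stochastic approximation, recent works obtain the rate $\sqrt\delta$ in Wasserstein distance~\cite{Seo,ZX}, Kolmogorov bounds for individual agents~\cite{LLW}, and a total variation expansion when the errors are Gaussian~\cite{LW}.

The closest results on densities concern self-similar measures. Varj\'u~\cite{Varju} and Kittle and Kogler~\cite{KK1} proved absolute continuity of Bernoulli convolutions for algebraic parameters that are close to one in terms of their Mahler measure. Continuous densities for the parameters $1-1/n$, with $n$ large, were obtained in~\cite{KK2}. Further rational and algebraic parameters are treated in~\cite{Rat,Alg}, and singularity is characterized through approximation by algebraic units in~\cite{OAI}. We therefore claim no priority for the existence of a density in the coin example. Our problem requires estimates that are uniform as $\delta\to0$, for vector data with an arbitrary law, and for network weights that break self-similarity.

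We make three contributions. We prove $i)$ that the steady-state log-belief ratios have a continuous density (Theorem~\ref{th:density}); $ii)$ that the Gaussian approximation, with corrections of every order allowed by the moments, holds uniformly for this density and in total variation (Theorem~\ref{th:main}, the main result); $iii)$ that on convex sets the expansion holds without excluding any step-size (Theorem~\ref{th:all}). The longer proofs are collected in the appendices.

\section{ASL Strategy}
We use the model of~\cite{Source}. There are $N$ agents and a set $\Theta$ of $H$ hypotheses, of which $\theta_0$ is true. At time $i$, agent $k$ observes $\bm\xi_{k,i}\sim L_k(\cdot|\theta_0)$. The collections $(\bm\xi_{1,i},\ldots,\bm\xi_{N,i})$ are i.i.d. over time, with arbitrary dependence across agents. The combination matrix $A=[a_{\ell k}]$ is left-stochastic and primitive, with Perron eigenvector $\pi$. Hence, for some $0<\beta<1$,
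\beq
|[A^m]_{\ell k}-\pi_\ell|\le C\beta^m.
\label{eq:mix}
\eeq
Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the network, the data law and the moment order $s$, but not on $\delta$. For vectors, $|\cdot|$ is the maximum norm. For matrices, $\|\cdot\|$ is the sum of the absolute entries. We write $\widehat f(u)=\int e^{\mathrm{i}u\T y}f(y)\,dy$.

\subsection{Algorithm and Log-Belief Ratios}
Starting from positive beliefs, the agents iterate
\beq
\bm\psi_{k,i}(\theta)\propto\bm\mu_{k,i-1}^{1-\delta}(\theta)L_k^\delta(\bm\xi_{k,i}|\theta),
\qquad
\bm\mu_{k,i}(\theta)\propto\prod_{\ell=1}^N\bm\psi_{\ell,i}(\theta)^{a_{\ell k}}.
\eeq
Set $D=H-1$ and $r=1-\delta$. Let $\bm x_{\ell,i}\in\R^D$ have entries $\log[L_\ell(\bm\xi_{\ell,i}|\theta_0)/L_\ell(\bm\xi_{\ell,i}|\theta)]$, $\theta\ne\theta_0$, and let $d_\ell=\E[\bm x_{\ell,i}]$.

\begin{assumption}[Finite moments]\label{as:mom}
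For some integer $s\ge2$, we have $\E|\bm x_{\ell,i}|^s<\infty$ for every $\ell$.\hfill$\square$
\end{assumption}

Fix an agent $k$. For $m\ge0$, let $w_m$ be the $k$-th column of $A^{m+1}$, and let $\bm X_m$ be the $D\times N$ matrix with columns $\bm x_{\ell,m+1}$. By~\cite[Th.~1]{Source}, the vector of ratios $\log[\bm\mu_{k,i}(\theta_0)/\bm\mu_{k,i}(\theta)]$ converges in distribution, as $i\to\infty$, to the almost surely absolutely convergent series
\beq
\bm\lambda_k^{(\delta)}=\delta\sum_{m=0}^\infty r^m\bm X_mw_m.
\eeq

\subsection{Network Average of Log-Likelihood Ratios}
Let $\xnet=\bm X_0\pi$ have mean $\mnet$ and covariance matrix $\Cnet$. The object of our analysis is
\beq
\yk\triangleq\frac{\bm\lambda_k^{(\delta)}-\mnet}{\sqrt\delta}
=\sqrt\delta\sum_{m=0}^\infty r^m(\bm X_mw_m-\mnet).
\label{eq:y}
\eeq

\begin{assumption}[Nondegeneracy]\label{as:cov}
The matrix $\Cnet$ is nonsingular.\hfill$\square$
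\end{assumption}

\begin{remark}[Singular covariance]\label{rem:sing}
Assumption~\ref{as:cov} loses nothing in the setting of~\cite[Th.~3]{Source}. If the agents are independent and $\Cnet u=0$, then every $u\T\bm x_{\ell,i}$ is constant, so $u\T\yk$ is deterministic and $O(\sqrt\delta)$. Our proofs never use that the $\bm x_{\ell,i}$ are log-likelihood ratios. They therefore apply to the projection of $\yk$ onto the range of $\Cnet$.\hfill$\square$
\end{remark}

\subsection{Admissible Step-Sizes}
If an algebraic number $\alpha$ has minimal polynomial $a\prod_j(x-\alpha_j)$ over the integers, its Mahler measure is ${\sf M}(\alpha)=|a|\prod_j\max(1,|\alpha_j|)$. Lehmer's conjecture asserts that ${\sf M}(\alpha)$ is bounded away from $1$ over all nonzero $\alpha$ that are not roots of unity. Put
\beq
\Lambda\triangleq e^{1/\sqrt\delta}.
\eeq

\begin{definition}[Resonance]\label{def:res}
A step-size $\delta\in(0,1)$ is {\em resonant} if, for some $n\ge1$, a nonzero polynomial of degree at most $n$ with coefficients in $\{-1,0,1\}$ has a complex root $\alpha$ such that
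\beq
|\alpha-(1-\delta)|\le e^{-n\Lambda}\qquad\text{and}\qquad{\sf M}(\alpha)\le1+\delta^{1/9}.
\label{eq:res}
\eeq
\end{definition}

\begin{lemma}[Resonance is rare]\label{lem:rare}
The following properties hold.
\begin{enumerate}
\item For $0<\epsilon<1$, the resonant step-sizes in $(0,\epsilon)$ have Lebesgue measure at most $30\exp(-e^{1/\sqrt\epsilon})$.
\item A rational $\delta$ with denominator at most $\frac12\exp(e^{1/\sqrt\delta})$ is not resonant. In particular, no $\delta=1/n$ is resonant.
\item If Lehmer's conjecture is true, no sufficiently small $\delta$ is resonant.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For each $n$ there are at most $n3^{n+1}$ roots $\alpha$. Each accounts for a set of $\delta<\epsilon$ of measure at most $2\exp(-ne^{1/\sqrt\epsilon})$. Summing over $n$ gives 1).

Since $e^{-\Lambda}<\delta$, condition \eqref{eq:res} forces $|\alpha|<1$. The polynomial $R$ in the definition thus satisfies $|R(r)|\le\frac{n(n+1)}2|r-\alpha|<2^ne^{-n\Lambda}$. If $r$ is rational with denominator $Q$, then $R(r)\neq0$ by the rational root theorem, so $|R(r)|\ge Q^{-n}$. Hence $Q>e^\Lambda/2$, which gives 2).

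For $\delta\le1/2$ we have $0<|\alpha|<1$, so $\alpha$ is neither zero nor a root of unity. This gives 3).
\end{IEEEproof}

We call $\delta$ {\em admissible} if it is not resonant. If the data satisfy Cram\'er's condition,
\beq
\limsup_{|v|\to\infty}\big|\E\,e^{\mathrm{i}v\T\xnet}\big|<1,
\label{eq:cramer}
\eeq
we call {\em every} $\delta$ admissible. Condition \eqref{eq:cramer} holds when the law of $\xnet$ has an absolutely continuous component. It fails for all discrete data.

\section{Steady-State Analysis}
Let $\varphi$ be the characteristic function of $\yk$. Convergence in distribution involves $\varphi$ only on bounded sets. To obtain a density, we control it at all frequencies.

\begin{theorem}[Density of log-belief ratios]\label{th:density}
Under Assumptions~\ref{as:mom} and~\ref{as:cov}, for every sufficiently small admissible $\delta$ and every $T\ge0$,
\beq
\boxed{\int_{|u|\ge T}|\varphi(u)|\,du\le C\exp\big\{-c\min(T^2,1/\delta)\big\}}
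\label{eq:integrable}
\eeq
In particular, $\yk$ has a bounded continuous density $\fk$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:density}.
\end{IEEEproof}

Without \eqref{eq:cramer}, our pointwise estimate makes $|\varphi(u)|$ decay only like a large power of $1/\log|u|$. This estimate comes from Lemma~\ref{lem:geom} in Appendix~\ref{ap:geom}, and it is far from integrable. The main step is to apply it to the {\em difference} of two frequencies. Lemma~\ref{lem:count} in Appendix~\ref{ap:count} then shows that the frequencies at which the decay is slow are very few.

\section{Small-$\delta$ Analysis}
\subsection{Correction Terms}
Let $g$ be the zero-mean Gaussian density with covariance $\Sigma=\Cnet/2$. For $j\le s$, let $\kappa_j(u,w)$ be the $j$-th cumulant of $u\T\bm X_0w$. It is a homogeneous polynomial of degree $j$ in each of $u$ and $w$. With $\eps=\sqrt\delta$, define
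\begin{align}
W(u,\eps)\triangleq{}&\frac{u\T\Sigma u}2+\sum_{j=2}^s\frac{(\mathrm{i}\eps)^j}{j!}\,\frac{\kappa_j(u,\pi)}{1-(1-\eps^2)^j}\nonumber\\
&+\sum_{j=1}^s\frac{(\mathrm{i}\eps)^j}{j!}\sum_{m=0}^\infty(1-\eps^2)^{jm}\big[\kappa_j(u,w_m)-\kappa_j(u,\pi)\big].
\label{eq:W}
\end{align}
By \eqref{eq:y}, $W-u\T\Sigma u/2$ is the cumulant expansion of $\log\varphi(u)$ up to order $s$. By \eqref{eq:mix}, $W$ is a polynomial in $u$ whose coefficients are analytic in $\eps$ near zero, and $W(u,0)=0$. Expand $e^{W(u,\eps)}=1+\sum_{j\ge1}\eps^jQ_j(u)$, and let $P_{k,j}$ be the real polynomial for which $gP_{k,j}$ has Fourier transform $\widehat g\,Q_j$. These polynomials do not depend on $\delta$. The corrected Gaussian density is
\beq
\gk(y)\triangleq g(y)\Big(1+\sum_{j=1}^{s-2}\delta^{j/2}P_{k,j}(y)\Big).
\eeq
For $s=2$ it equals $g$. For $s\ge3$, the first correction is
\beq
gP_{k,1}=-{\sf b}_k\T\nabla g-\frac1{18}\kappa_3(\nabla,\pi)g,
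\qquad
{\sf b}_k\triangleq\sum_{m=1}^\infty\sum_{\ell=1}^N([A^m]_{\ell k}-\pi_\ell)\,d_\ell.
\label{eq:P1}
\eeq

\subsection{Normal Approximation in Total Variation}
\begin{theorem}[Local asymptotic expansion]\label{th:main}
Under Assumptions~\ref{as:mom} and~\ref{as:cov}, as $\delta\to0$ through admissible step-sizes,
\beq
\boxed{\sup_{y\in\R^D}\big|\fk(y)-\gk(y)\big|+\int_{\R^D}\big|\fk(y)-\gk(y)\big|\,dy=o\big(\delta^{(s-2)/2}\big)}
\label{eq:main}
\eeq
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:main}.
\end{IEEEproof}

The case $s=2$ uses the same moments as~\cite[Th.~3]{Source}, and gives convergence uniformly over {\em all} Borel sets. The case $s=3$ gives the exact first-order error of the Gaussian approximation:
\beq
\sup_{B\text{ Borel}}\Big|\P(\yk\in B)-\int_Bg\Big|=\frac{\sqrt\delta}2\int g\,|P_{k,1}|+o(\sqrt\delta).
\label{eq:rate}
\eeq
By \eqref{eq:P1}, the constant is positive unless both ${\sf b}_k$ and all third cumulants of $\xnet$ vanish. At this order, the position of the agent in the graph enters only through ${\sf b}_k$.

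\subsection{Arbitrary Step-Sizes}
Resonance can affect the expansion only at extremely fine resolution. Let $(\partial B)^\sigma$ be the set of points within distance $\sigma$ of the boundary of $B$.

\begin{theorem}[Expansion for every step-size]\label{th:all}
Let $\sigma=\exp(-\frac13e^{1/\sqrt\delta})$. Under Assumptions~\ref{as:mom} and~\ref{as:cov}, as $\delta\to0$ without restriction, uniformly over Borel sets $B$,
\beq
\boxed{\Big|\P(\yk\in B)-\int_B\gk\Big|\le o\big(\delta^{(s-2)/2}\big)+\int_{(\partial B)^\sigma}|\gk|}
\label{eq:all}
\eeq
The last integral is $O(\sigma)$ uniformly over convex sets.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:rare}, there is a nonresonant $\delta'\in[\delta-31e^{-\Lambda},\delta]$. Build $\bm y_k^{(\delta')}$ from the same data. Differentiating the weights in \eqref{eq:y} gives $\E|\yk-\bm y_k^{(\delta')}|\le C\delta^{-3/2}e^{-\Lambda}$. For small $\delta$, the two vectors are therefore within distance $\sigma$, except with probability at most $\sigma$. When they are that close and only one lies in $B$, we have $\bm y_k^{(\delta')}\in(\partial B)^\sigma$. Moreover, $\int|\gk-g^{(\delta')}_{k,s}|\le\sigma$. Applying Theorem~\ref{th:main} at $\delta'$ to the sets $B$ and $(\partial B)^\sigma$ proves \eqref{eq:all}.

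Finally, $|\gk|$ is at most $C$ times the zero-mean Gaussian density with covariance $2\Sigma$. A nondegenerate Gaussian law gives mass $O(\sigma)$ to $(\partial B)^\sigma$, uniformly over convex $B$~\cite[Sec.~3]{BR}.
\end{IEEEproof}

Together with Remark~\ref{rem:sing}, the case $s=2$ of Theorem~\ref{th:all} contains~\cite[Th.~3]{Source}.

\begin{remark}[The excluded step-sizes]
When \eqref{eq:cramer} fails, we obtain \eqref{eq:main} for {\em every} small $\delta$ only conditionally on Lehmer's conjecture. Even reducing the excluded set to a null set would have a strong consequence. The law of $\yk$ is weakly continuous in $\delta$, so its total variation distance from $g$ is lower semicontinuous. Convergence along a dense set of step-sizes thus implies unrestricted convergence. In the coin example, the law of pure types~\cite{Sixty} would then make all Bernoulli convolutions with parameter close to one absolutely continuous. To our knowledge, this is an open problem.\hfill$\square$
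\end{remark}

\section{Illustrative Examples}
\subsection{Binary Observations}
Let one agent observe a binary hypothesis through a symmetric channel with crossover probability $0<p<1/2$. The log-likelihood ratio takes two values, and its absolute skewness is $(1-2p)/\sqrt{p(1-p)}$. With $\bm z$ standard normal, \eqref{eq:P1} and \eqref{eq:rate} show that along $\delta=1/n$ the total variation error is asymptotic to
\beq
\frac{\sqrt2}{18}\,\E|\bm z^3-3\bm z|\,\frac{1-2p}{\sqrt{p(1-p)}}\sqrt\delta
\approx0.119\,\frac{1-2p}{\sqrt{p(1-p)}}\sqrt\delta.
\eeq
For an ordinary average of $n$ such observations, the same error equals one for every $n$.

\subsection{Laplace Observations}
Consider the ten-agent model of~\cite[Sec.~V]{Source}, with independent data. Agents $1$ and $7$ contribute along different coordinate axes of $\R^2$, and each contribution has an absolutely continuous component on its axis. Hence $\xnet$ has an absolutely continuous component in the plane. Assumption~\ref{as:cov} and condition \eqref{eq:cramer} follow. The log-likelihood ratios are bounded, so \eqref{eq:main} holds for every $s$, with no step-size excluded.

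\section{Conclusion}
We strengthened the asymptotic normality of ASL to an expansion of the steady-state density, valid uniformly and in total variation. Apart from an explicit and very thin set of step-sizes, it requires only moments and a nondegenerate covariance. The bounds concern absolute errors, so they complement the large deviations analysis of~\cite{Journal}. We have not optimized the constants or the threshold on $\delta$.

\appendices
\section{Geometric Progressions Modulo One}\label{ap:geom}
Let $\langle x\rangle$ be the distance from $x$ to the nearest integer, and set
\beq
\gamma=\delta^{1/8},\qquad q=\lceil\delta^{-7/8}\rceil,\qquad\rho=r^{-q},\qquad\Gamma=\lceil\Lambda^2\rceil.
\eeq
For small $\delta$ we have $\gamma\le\log\rho\le2\gamma$ and $\rho\le2$.

The next proof combines the pigeonhole argument of Thue and Pisot (see~\cite{Salem}) with the entropy method of discrepancy theory~\cite{Spencer}. The passage to a common root follows an idea of~\cite{BV2}. Related bounds for algebraic ratios appear in~\cite{BS}.

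Let $\mathcal H$ denote Shannon entropy. We use the following theorem of Breuillard and Varj\'u~\cite{BV1}. There is an absolute $c_0>0$ such that, for every nonzero algebraic number $z$, every $L\ge1$, and independent uniform signs $\bm\sigma_j$,
\beq
\mathcal H\Big(\sum_{j=0}^{L-1}\bm\sigma_jz^j\Big)\ge c_0L\min\{1,\log{\sf M}(z)\}.
\label{eq:BV}
\eeq
It is stated there for the limit of the entropy divided by $L$, which equals the infimum by subadditivity. We need it only for the second condition in \eqref{eq:res}.

\begin{lemma}[Distance from the integers]\label{lem:geom}
Let $\delta$ be sufficiently small and not resonant. For every $\tau\in[1,\rho)$ and every integer $L\ge\Lambda$,
\beq
\sum_{n=L}^{\Gamma L-1}\langle\tau\rho^n\rangle^2\ge\gamma.
\eeq
\end{lemma}
\begin{IEEEproof}
Suppose that the sum is less than $\gamma$. Write $\tau\rho^n=a_n+e_n$, with $a_n$ an integer and $|e_n|\le1/2$. The numbers $\eta_n=a_{n+1}-\rho a_n=\rho e_n-e_{n+1}$ satisfy $\sum_{n=L}^{\Gamma L-2}\eta_n^2\le9\gamma$.

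{\em Step 1: a map of small entropy.} Put $n_1=(\Gamma-1)L$. For $\sigma\in\{-1,1\}^L$, define
\beq
Y_n(\sigma)=\sum_{j=0}^{L-1}\sigma_ja_{n+j},\qquad
Z_n(\sigma)=\sum_{j=0}^{L-1}\sigma_j\eta_{n+j}=Y_{n+1}(\sigma)-\rho Y_n(\sigma).
\eeq
Let $F(\sigma)$ list $Y_L(\sigma)$ and the integers $\lfloor Z_n(\sigma)+1/2\rfloor$ for $L\le n<n_1$. Take $\bm\sigma$ uniform. Since $|Y_L|\le2L\rho^{2L}$, we have $\mathcal H(Y_L(\bm\sigma))\le C\gamma L$.

Let $\nu_n=\sum_{j<L}\eta_{n+j}^2$. If $\nu_n=0$, then $Z_n=0$. Otherwise, Hoeffding's inequality shows that the rounded value of $Z_n(\bm\sigma)$ equals $i\ne0$ with probability $p_i\le e^{-i^2/(8\nu_n)}$. Use $-p_i\log p_i\le\sqrt{p_i}$ for $i\ne0$, and $-p_0\log p_0\le1-p_0$. The entropy of the rounded value is then at most $4\sum_{i\ge1}e^{-i^2/(16\nu_n)}\le C\nu_n$. Since $\sum_{n=L}^{n_1-1}\nu_n\le9\gamma L$, we get
\beq
\mathcal H(F(\bm\sigma))\le C\gamma L<L\log2.
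\label{eq:HF}
\eeq

{\em Step 2: a common recurrence.} Let $\mathcal R$ consist of the polynomials $R(x)=\frac12\sum_j(\sigma_j-\sigma_j')x^j$ with $\sigma\ne\sigma'$ and $F(\sigma)=F(\sigma')$. Their coefficients lie in $\{-1,0,1\}$, and $\mathcal R$ is nonempty by \eqref{eq:HF}. For such a pair, $Y_L(\sigma)=Y_L(\sigma')$ and $|Z_n(\sigma)-Z_n(\sigma')|<1$. Because the $Y_n$ are integers, induction gives $Y_n(\sigma)=Y_n(\sigma')$ up to $n=n_1$. In terms of the coefficients of $R$,
\beq
\sum_jR_ja_{n+j}=0,\qquad L\le n\le n_1.
\label{eq:rec}
\eeq
Let $G$ be the monic greatest common divisor of $\mathcal R$ over the rationals. There is a B\'ezout identity $G=\sum_{R\in\mathcal R}U_RR$ with $\deg U_R<L$. Indeed, fix one $R^\circ\in\mathcal R$ and reduce all other multipliers modulo $R^\circ$; comparing degrees then bounds the multiplier of $R^\circ$. Thus \eqref{eq:rec} holds for $G$ at $n=n_1-L$, and for this $n$ we have $\tau\rho^nG(\rho)=\sum_jG_je_{n+j}$.

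All roots of a polynomial in $\mathcal R$ have modulus less than $2$, so $\sum_j|G_j|\le3^L$. Therefore
\beq
|G(\rho)|\le3^L\rho^{-(\Gamma-2)L}\le e^{-\gamma\Gamma L/2}.
\label{eq:Gsmall}
\eeq

{\em Step 3: a nearby root.} Fix $R\in\mathcal R$, and let $R^*(x)=x^{\deg R}R(1/x)$. Then $|R^*(0)|=1$, and $|R^*(x)|\le(1-|x|)^{-1}\le5/\gamma$ on $|x|=\rho^{-1/4}$. By Jensen's formula, $R^*$ has at most $(4/\gamma)\log(5/\gamma)\le\gamma^{-2}$ zeros in $|x|\le\rho^{-1/2}$, counted with multiplicity. Hence $G$ has at most $\gamma^{-2}$ roots of modulus at least $\sqrt\rho$.

Every other root of $G$ is at distance at least $\gamma/2$ from $\rho$. By \eqref{eq:Gsmall}, the product of the distances from $\rho$ to the large roots is at most $(2/\gamma)^Le^{-\gamma\Gamma L/2}\le e^{-\gamma\Gamma L/4}$. So $G$ has a root $z$ with
\beq
|z-\rho|\le e^{-\gamma^3\Gamma L/4}\le e^{-qL\Lambda}.
\eeq
Take the principal value $\alpha=z^{-1/q}$. It satisfies $|\alpha-r|\le|z-\rho|$, and it is a root of $R^*(x^q)$, which has degree at most $qL$. This is the first condition in \eqref{eq:res}, with $n=qL$.

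{\em Step 4: its Mahler measure.} Every polynomial in $\mathcal R$ vanishes at $z$, so $\sum_j\sigma_jz^j$ is a function of $F(\sigma)$. By \eqref{eq:BV} and \eqref{eq:HF}, $\log{\sf M}(z)\le C\gamma$. Reversing an integer polynomial and substituting $x^q$ preserve its Mahler measure, and passing to an integer factor cannot increase it. Hence ${\sf M}(\alpha)\le{\sf M}(z)\le1+\delta^{1/9}$ for small $\delta$. Thus $\delta$ is resonant, a contradiction.
\end{IEEEproof}

\section{A Counting Lemma}\label{ap:count}
Put $h(\ell)=1+\log\ell$. The following lemma is proved by a coding argument of Kraft type.

\begin{lemma}[Few points have small cost]\label{lem:count}
Let $M\ge1$ be an integer and let $K>0$. Let $\mathcal X\subset\R^D$ be a set whose distinct points have distances in $[1,2^M)$. Give each $x\in\mathcal X$ nonnegative costs $V_0(x),\ldots,V_{M-1}(x)$, with sum $V(x)$. Suppose that, whenever $x,x'\in\mathcal X$ and $2^n\le|x-x'|<2^{n+1}$,
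\beq
\sum_{j=n-\ell+1}^n\big[V_j(x)+V_j(x')\big]\ge4Kh(\ell),\qquad1\le\ell\le n+1.
\label{eq:pair}
\eeq
Then, for a constant $C_D$ that depends only on $D$,
\beq
\sum_{x\in\mathcal X}e^{-C_DV(x)/K}\le(eM)^{C_D}.
\eeq
\end{lemma}
\begin{IEEEproof}
Write $V_x[a,b)=\sum_{a\le j<b}V_j(x)$. We encode $x$ as a word, starting from $n_1=M$. Given $n_i\ge1$, let $\ell_i$ be the {\em largest} $\ell\in\{1,\ldots,n_i\}$ such that
\beq
V_x[n_i-\ell,n_i)<Kh(\ell),
\label{eq:cheap}
\eeq
and let $\ell_i=0$ if there is none.
\begin{itemize}
\item If $\ell_i=0$, record the vector $\lfloor x/2^{n_i-1}\rfloor$ modulo $3$, taken coordinatewise, and set $t_i=1$.
\item If $\ell_i\ge1$, record $\ell_i$, and set $t_i=\ell_i-\lfloor\sqrt{\ell_i/e}\rfloor$. Note that $\ell_i/2\le t_i\le\ell_i$.
\end{itemize}
The two kinds of letters are regarded as distinct. Put $n_{i+1}=n_i-t_i$, and stop on reaching zero.

{\em The code is injective.} Suppose that $x\ne x'$ have the same word, and hence the same $n_i$ and $\ell_i$. Let $2^n\le|x-x'|<2^{n+1}$, and choose $i$ with $n_{i+1}\le n<n_i$.

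If $\ell_i=0$, then $n=n_i-1$. In some coordinate, $\lfloor x/2^n\rfloor$ and $\lfloor x'/2^n\rfloor$ differ by $1$ or $2$, so the recorded letters differ.

If $\ell_i\ge1$, put $\ell=n+1-(n_i-\ell_i)$. Then $\sqrt{\ell_i/e}<\ell\le n+1$, so $h(\ell)>h(\ell_i)/2$. The left side of \eqref{eq:pair} is therefore greater than $2Kh(\ell_i)$. By \eqref{eq:cheap} it is less than $2Kh(\ell_i)$, a contradiction.

{\em The words are short.} Let $i\ge2$. If $t_{i-1}+t_i>\ell_{i-1}$, the maximality of $\ell_{i-1}$ gives
\beq
Kh(t_i)\le Kh(t_{i-1}+t_i)\le V_x[n_{i+1},n_{i-1}).
\eeq
Otherwise, $t_i\le\sqrt{\ell_{i-1}/e}$, and so
\beq
h(t_i)\le\tfrac12h(\ell_{i-1})\le\tfrac12\big[h(t_{i-1})+\log2\big]\le\tfrac67h(t_{i-1}).
\eeq
Each index lies in at most two of the intervals $[n_{i+1},n_{i-1})$, and $t_1\le M$. Summing over $i$ and rearranging gives
\beq
\sum_ih(t_i)\le7h(M)+14V(x)/K.
\label{eq:length}
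\eeq

{\em Summation.} Give a letter with step $t$ the weight $e^{-ah(t)}$, and give a word the product of the weights of its letters. The total weight of all letters is at most $e^{-a}(3^D+\sum_{t\ge1}2t^{1-a})$. Choose $a=a(D)$ so that this is at most $1/2$. All nonempty words then have total weight at most $1$. Injectivity and \eqref{eq:length} prove the claim with $C_D=14a$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:density}}\label{ap:density}
Throughout, $\delta$ is sufficiently small and admissible. Let $\bm\Delta$ be the difference of two independent copies of $\bm X_0$, and define
\beq
J_m(v)=\E\big[1-\cos(r^mv\T\bm\Delta w_m)\big]=1-\big|\E\,e^{\mathrm{i}r^mv\T\bm X_0w_m}\big|^2.
\eeq
Say that $m$ has {\em level} $j$ if $2^{-j-1}<r^m\le2^{-j}$. Each level $j\geq0$ contains at least $c/\delta$ indices, all satisfying $m\ge j/(2\delta)$. Let $V_j(v)$ be the sum of $J_m(v)$ over level $j$. Then
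\beq
|\varphi(v/\sqrt\delta)|\le\exp\Big\{-\frac12\sum_{j\ge0}V_j(v)\Big\},
\qquad V_j(v-v')\le2V_j(v)+2V_j(v').
\label{eq:basic}
\eeq
The second inequality follows from $|\sin(a-b)|\le|\sin a|+|\sin b|$.

By Assumption~\ref{as:cov}, there is $b>0$ with $\E(v\T\bm\Delta\pi)^2\ge4b^2|v|^2$ for all $v$. Choose $B\ge2$ with $\E[\|\bm\Delta\|^2;\|\bm\Delta\|>B]\le b^2$. For $v\neq0$, splitting the second moment shows that the event
\beq
\mathcal G_v=\{\|\bm\Delta\|\le B,\ |v\T\bm\Delta\pi|\ge b|v|\}
\eeq
has probability at least $2b^2/B^2$.

{\em Step 1: low frequencies.} Let $0<|v|\le1$, and consider the indices with $r^m\le1/B$. They satisfy $m\ge c/\delta$. By \eqref{eq:mix}, on $\mathcal G_v$ we have $b|v|/2\le|v\T\bm\Delta w_m|\le B$. Since $1-\cos x\ge x^2/3$ on $[-1,1]$, it follows that $\sum_mJ_m(v)\ge c|v|^2/\delta$. Hence
\beq
|\varphi(u)|\le e^{-c|u|^2},\qquad|u|\le\delta^{-1/2}.
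\label{eq:low}
\eeq

{\em Step 2: one level.} Let $2^n\le|v|<2^{n+1}$, with $n\ge0$. On $\mathcal G_v$, the number $x=2^{-n}|v\T\bm\Delta\pi|$ lies in $[b,2B]$. A Riemann sum in the logarithmic variable gives
\beq
\sum_{m\text{ of level }n}\big[1-\cos(r^mv\T\bm\Delta\pi)\big]
=\frac1{\log(1/r)}\int_{x/2}^x\frac{1-\cos y}y\,dy+O(1).
\eeq
The integral has a positive minimum over $x\in[b,2B]$. Replacing $\pi$ by $w_m$ changes the sum by $O(\sum_m\beta^m)=O(1)$. Thus
\beq
V_n(v)\ge c/\delta.
\label{eq:one}
\eeq

{\em Step 3: consecutive levels.} Put $K=\delta^{-1/5}$. For $v$ as in Step 2, we claim that
\beq
\sum_{j=n-\ell+1}^nV_j(v)\ge8Kh(\ell),\qquad1\le\ell\le n+1.
\label{eq:window}
\eeq
If $\log\ell\le\delta^{-3/4}$, this follows from \eqref{eq:one}. Assume from now on that $\log\ell>\delta^{-3/4}$.

Suppose first that $\delta$ is not resonant. Let $\varpi$ be the period of the cosine, so that $1-\cos(\varpi x)\ge8\langle x\rangle^2$. Fix an outcome in $\mathcal G_v$, and put $t=|v\T\bm\Delta\pi|/\varpi$. Then $c2^n\le t\le C2^n$. In each residue class of $m$ modulo $q$, the numbers $tr^m$, $m\in\mathbb Z$, form a progression $\tau\rho^p$, $p\in\mathbb Z$, with $\tau\in[1,\rho)$.

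Let $I$ be the largest integer with $\Gamma^{I+1}\le\ell/4$. Then $I\ge\frac13\sqrt\delta\log\ell$. In every residue class, apply Lemma~\ref{lem:geom} with $L=\Gamma,\Gamma^2,\ldots,\Gamma^I$. The resulting index sets are disjoint. Summing over their union $\mathcal I$ gives
\beq
\sum_{m\in\mathcal I}\big[1-\cos(r^mv\T\bm\Delta\pi)\big]\ge8qI\gamma\ge\tfrac83\,\delta^{-1/4}\log\ell.
\label{eq:union}
\eeq
For $m\in\mathcal I$ we have $\rho^\Gamma\le tr^m\le2^{\ell/4}$, and hence $2^{-n}\le r^m\le2^{-n+\ell/3}$. These indices therefore have levels in $[n-\ell+1,n]$, and they satisfy $m\ge n/(4\delta)$. Replacing $\pi$ by $w_m$ changes \eqref{eq:union} by at most $C2^n\beta^{n/(4\delta)}\le1$. Integrating over $\mathcal G_v$ bounds the left side of \eqref{eq:window} from below by $c\delta^{-1/4}\log\ell$, which suffices.

Suppose instead that \eqref{eq:cramer} holds. A characteristic function of modulus one at a nonzero point has modulus one at all its integer multiples. By \eqref{eq:cramer} and continuity, the modulus of the characteristic function of $\xnet$ is thus at most $1-c$ at arguments of norm at least $1/2$. For $n/2\le j\le n$, comparing $w_m$ with $\pi$ gives
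\beq
V_j(v)\ge c/\delta-C2^{n-j}\beta^{j/(2\delta)}\ge c/(2\delta).
\eeq
At least $\ell/2$ of the levels in \eqref{eq:window} are of this kind, so the claim holds again.

{\em Step 4: integration.} Fix $n\ge0$ and $z\in[0,1)^D$. Let $\mathcal X$ consist of the points of $z+\mathbb Z^D$ in the shell $2^n\le|v|<2^{n+1}$, and let $M=n+2$. Apply \eqref{eq:window} to differences of points of $\mathcal X$. By \eqref{eq:basic}, hypothesis \eqref{eq:pair} holds.

By \eqref{eq:one} and \eqref{eq:window}, each $x\in\mathcal X$ also satisfies $V(x)\ge c/\delta$ and $V(x)\ge8Kh(n+1)$. Split $e^{-V(x)/2}$ into three equal factors. Bound two of them by these inequalities, and sum the third using Lemma~\ref{lem:count}, noting that $C_D/K\le1/6$. This yields
\beq
\sum_{x\in\mathcal X}|\varphi(x/\sqrt\delta)|\le e^{-c/\delta}\,[e(n+1)]^{-K}\,[e(n+2)]^{C_D}.
\eeq
Integrate over $z$ and sum over $n$. Since $K\to\infty$, we obtain
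\beq
\int_{|u|\ge\delta^{-1/2}}|\varphi(u)|\,du\le\delta^{-D/2}e^{-c/\delta}.
\eeq
Together with \eqref{eq:low}, this proves \eqref{eq:integrable}. Fourier inversion gives the density.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}
With Theorem~\ref{th:density} available, we can adapt the classical truncation and Fourier method~\cite{BR}. Abbreviate $\bm y=\yk$, $f=\fk$ and $g_s=\gk$.

{\em Step 1: truncation.} Put $t_m=\eps r^m$ and $\bm\Xi_m=\|\bm X_m-\E\bm X_m\|$. Define
\beq
\bm z_m=t_m(\bm X_m-\E\bm X_m)w_m,\qquad
\bar{\bm z}_m=\bm z_m\,1\{t_m\bm\Xi_m\le1\},\qquad
\bar{\bm y}=\E\bm y+\sum_m\bar{\bm z}_m,
\eeq
so that $\bm y=\E\bm y+\sum_m\bm z_m$. Let
\beq
\omega=\eps+\E[\bm\Xi_0^s\min(1,\eps\bm\Xi_0)],\qquad\eta=\eps^{s-2}\omega.
\eeq
By dominated convergence, $\eta=o(\delta^{(s-2)/2})$. Since $\sum_mt_m^s\le\eps^{s-2}$,
\beq
\P(\bm y\ne\bar{\bm y})\le\sum_mt_m^s\,\E[\bm\Xi_0^s;\eps\bm\Xi_0>1]\le\eta.
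\label{eq:trunc}
\eeq
For every $a>0$, we have $\E\exp(a\sum_m|\bar{\bm z}_m|)\le\prod_m(1+e^at_m\E\bm\Xi_0)<\infty$. The characteristic function $\bar\varphi$ of $\bar{\bm y}$ is therefore entire, and its product formula holds at complex arguments.

{\em Step 2: expansion of the transforms.} If $s\ge3$, take $T=\eps^{-1/(s+2)}$. If $s=2$, take any fixed $T\ge1$. Let $|\mathrm{Re}\,\zeta|\le3T$, and put $Z=1+|\zeta|$. We treat two cases together:
\begin{itemize}
\item $(\bm z_m^\circ,\varphi^\circ)=(\bm z_m,\varphi)$, with $\zeta$ real;
\item $(\bm z_m^\circ,\varphi^\circ)=(\bar{\bm z}_m,\bar\varphi)$, with $|\mathrm{Im}\,\zeta|\le1$.
\end{itemize}
In both cases,
\beq
\Big|e^{\mathrm{i}\zeta\T\bm z_m^\circ}-\sum_{j=0}^s\frac{(\mathrm{i}\zeta\T\bm z_m)^j}{j!}\Big|
\le CZ^{s+1}(t_m\bm\Xi_m)^s\min(1,t_m\bm\Xi_m).
\eeq
For $t_m\bm\Xi_m\le1$, this is Taylor's formula. Otherwise the exponential has modulus one, and each term is bounded separately.

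Now take expectations and logarithms. Since $\eps Z\to0$ uniformly, the relation between moments and cumulants gives
\beq
\log\E\,e^{\mathrm{i}\zeta\T\bm z_m^\circ}
=\sum_{j=2}^s\frac{(\mathrm{i}t_m)^j}{j!}\kappa_j(\zeta,w_m)+O(Z^{s+1}t_m^s\omega).
\eeq
Here the remainder $O((t_mZ)^{s+1})$ from the logarithm was absorbed using $t_m\le\omega$. Summing over $m$ and including the mean, we get
\beq
\varphi^\circ(\zeta)=\exp\big\{-\tfrac12\zeta\T\Sigma\zeta+W(\zeta,\eps)+O(Z^{s+1}\eta)\big\}.
\eeq
By the choice of $T$, both $Z^{s+1}\eta$ and $\sup_{0\le\eps'\le\eps}|W(\zeta,\eps')|\le C\eps Z^s$ tend to zero uniformly. Taylor's formula in $\eps$ then gives
\beq
e^{W(\zeta,\eps)}=1+\sum_{j=1}^{s-2}\eps^jQ_j(\zeta)+O(\eps^{s-1}Z^{s(s-1)}).
\eeq
We have $\eps^{s-1}\le\eta$, and the Gaussian factor absorbs powers of $Z$. Hence
\beq
|\varphi^\circ(\zeta)-\widehat{g_s}(\zeta)|\le C\eta\,e^{-c|\mathrm{Re}\,\zeta|^2}.
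\label{eq:cf}
\eeq

{\em Step 3: the uniform bound.} Fourier inversion, \eqref{eq:cf} and Theorem~\ref{th:density} give, for small admissible $\delta$,
\beq
\sup|f-g_s|\le C\eta+Ce^{-cT^2}.
\eeq
For $s\ge3$, this is $O(\eta)$. For $s=2$, let $\delta\to0$ and then $T\to\infty$ to get $\sup|f-g|\to0$. Scheff\'e's lemma then gives $\int|f-g|\to0$, which completes the case $s=2$.

{\em Step 4: the integral bound for $s\ge3$.} Choose a Schwartz function $\chi$ with $\widehat\chi=1$ on $|u|\le1$ and $\widehat\chi=0$ on $|u|\ge2$. Put $\chi_T(y)=T^D\chi(Ty)$, and write
\beq
f-g_s=(f-g_s)*\chi_T+E.
\eeq
The transform of $E$ vanishes on $|u|\le T$, so Theorem~\ref{th:density} gives $\sup|E|\le Ce^{-cT^2}$. Also, $\int|y||E(y)|\,dy\le C$, because $\E|\bm y|\le C$. Splitting the integral at $|y|=\delta^{-s}$ yields
\beq
\int|E|\le C\delta^{-sD}e^{-cT^2}+C\delta^s=O(\eta).
\eeq
In $(f-g_s)*\chi_T$, replace $f$ by the law of $\bar{\bm y}$. By \eqref{eq:trunc}, this changes the function by $O(\eta)$ in $L^1$. The new function has Fourier transform $(\bar\varphi(u)-\widehat{g_s}(u))\widehat\chi(u/T)$. By \eqref{eq:cf} and Cauchy's estimates on unit polydiscs, all derivatives of this transform up to order $D+1$ have $L^1$ norm $O(\eta)$. The function is therefore bounded by $C\eta(1+|y|)^{-D-1}$, and its $L^1$ norm is $O(\eta)$. This proves \eqref{eq:main}.\hfill$\blacksquare$

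\end{document}
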